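# Inadmissibility of Monotone Minimax Estimators of a Univariate Distribution Function under Cramér–von Mises Loss for n ≥ 5

Claude

*Autonomous unpublished manuscript*

A continuous distribution function $F$ is to be estimated under the Cramér–von Mises loss with weight $1/[F(1-F)]$. Call an estimator monotone if increasing an observation never increases the estimate. On the line, for sample sizes $n\ge5$, every monotone minimax estimator is proved to be inadmissible. In fact, the maximum risk of a monotone admissible estimator then exceeds the minimax risk by at least a constant multiple of $n^{-2}\log n$. For the unweighted loss, monotone minimax estimators are inadmissible when $n\ge3$. In two or more dimensions the weighted problem has the opposite answer: for every $n$, the empirical distribution function is admissible and is the essentially unique minimax estimator.

*AMS subject classifications.* Primary 62C15; secondary 62C20, 62G05.

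*Key words and phrases.* Admissibility, minimaxity, monotone estimator, Cramér–von Mises loss, spacings, stepwise Bayes argument.

## 1. Introduction

This paper asks whether an estimator of a continuous distribution function can be minimax, admissible and monotone in the observations at the same time. We use the model of Aggarwal (1955).

Let $X_1,\dots,X_n$ be independent observations from a distribution function $F$ on $(0,1)$. The actions, parameters and loss are

$$A=\{a\colon (0,1)\to[0,1],\ a\text{ nondecreasing}\},\tag{1.1}$$

$$\Theta=\{F\colon F\text{ is a continuous distribution function on }(0,1)\},\tag{1.2}$$

$$L(F,a)=\int (F(t)-a(t))^2h(F(t))\,dF(t).\tag{1.3}$$

Unless stated otherwise,

$$h(u)=u^{-1}(1-u)^{-1}.\tag{1.4}$$

We also consider the smaller parameter space $\Theta_0$ of absolutely continuous $F$. An estimator is a Borel function $d(\vec x,t)$, symmetric in $x_1,\dots,x_n$, with $d(\vec x,\cdot)\in A$. Its risk is $R(F,d)$. We call it *monotone* if

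$$d(\vec x,t)\text{ is nonincreasing in each }x_l.\tag{1.5}$$

Thus larger observations give a stochastically larger estimated distribution. Symmetry is harmless, since averaging over permutations preserves (1.5) and does not increase the risk.

The empirical distribution function (EDF) $\hat F$ is monotone. It is the best invariant estimator and has constant risk $1/n$. Yu and Chow (1991) proved that it is minimax, first among monotone estimators [their condition (1.7)] and then in general. Minimaxity of best invariant estimators has since been established for many other losses [see Yu and Phadia (1992) and Jafari Jozani, Leblanc and Marchand (2014)].

Work on admissibility has centered on the best invariant estimator itself. For $h=1$, Brown (1988) improved on it by comparing the observations and $t$ with a fixed cut point. Under (1.4), the EDF is admissible exactly when $n\le2$ [Yu (1989a, b, c)]. Admissibility results for the EDF at all sample sizes were obtained by Cohen and Kuo (1985) and Brown (1988), in problems that include discrete distributions.

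By the theorem of Yu and Chow, condition (1.5) does not change the minimax risk. One might expect it to be compatible with admissibility too, as monotonicity is in families with monotone likelihood ratio [Karlin and Rubin (1956)]. We have not found this question in the literature. We prove that, for $n\ge5$, every monotone admissible estimator satisfies

$$\sup_F R(F,d)\ \ge\ \frac1n+\frac{\log(n/4)}{(60n)^2}.\tag{1.6}$$

This holds for both $\Theta$ and $\Theta_0$. So for $n\ge5$ the inadmissibility of the EDF is shared by every monotone improvement on it, and by every monotone estimator close enough to being minimax. For $\Theta_0$, admissible minimax estimators exist. When $n\ge5$, each of them must sometimes raise its estimate of $F(t)$ when an observation moves to the right. We do not settle the cases $n=3,4$ under (1.4), or the existence of an admissible minimax estimator for $\Theta$ when $n\ge3$.

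The proof has two parts. Monotonicity and minimaxity force $d$ to be uniformly close to $\hat F$ whenever the observations and $t$ all lie in a suitable short interval. Any estimator with this property can then be improved by a correction confined to that interval.

Section 2 states these two facts and deduces (1.6). Section 3 proves them. Section 4 treats $h=1$. Section 5 shows that in dimension two or more, under (1.4), the EDF has all three properties for every $n$.

## 2. Inadmissibility results under condition (1.5)

All intervals below are nonempty open subintervals of $(0,1)$. For an interval $J$, let $J_<$ be the set of vectors $\vec z=(z_0,\dots,z_n)$ with $z_0<\dots<z_n$ in $J$. Put

$$d_j(\vec z)=d\big((z_0,\dots,z_{j-1},z_{j+1},\dots,z_n),\,z_j\big),\qquad j=0,\dots,n.$$

For the EDF, $d_j=j/n$. Under (1.5), $d_j$ is nondecreasing in $z_j$ and nonincreasing in the other coordinates.

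Regard the variable of integration in (1.3) as an additional observation, and let $Z_0<\dots<Z_n$ be the ordered pooled sample. The variables $U_j=F(Z_j)$ are uniform order statistics, and

$$R(F,d)=\frac1{n+1}\sum_{j=0}^n E\big[(d_j(\vec Z)-U_j)^2h(U_j)\big].\tag{2.1}$$

For $\vec u\in[0,1]^{n+1}$, let $\rho(\vec u)$ be the right side of (2.1) with each $d_j$ replaced by the constant $u_j$. Since $U_j$ is Beta$(j+1,n-j+1)$, under (1.4) we have $\rho(\vec u)=\infty$ unless $u_0=0$ and $u_n=1$. In that case,

$$\rho(\vec u)=\frac1n+\sum_{j=1}^{n-1}\Big(\frac1j+\frac1{n-j}\Big)\Big(u_j-\frac jn\Big)^2.\tag{2.2}$$

Write $\bar R(d)=\sup_{F\in\Theta_0}R(F,d)$. The next two theorems are proved in Section 3.

**THEOREM 1.** *Let $h$ be given by (1.4), or let $h=1$. Suppose that $d$ satisfies (1.5) and that $I$ is an interval. Then there are $\vec u^-,\vec u^+\in[0,1]^{n+1}$ such that*

(i) *$\rho(\vec u^-)\le\bar R(d)$ and $\rho(\vec u^+)\le\bar R(d)$;*

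(ii) *for every $\eta>0$ there is an interval $J\subset I$ with*

$$u_j^--\eta\le d_j(\vec z)\le u_j^++\eta\qquad\text{for all }\vec z\in J_<,\ j=0,\dots,n.$$

**THEOREM 2.** *Assume (1.4), $n\ge5$ and $2\le i\le n-3$. Suppose that an estimator $d$, monotone or not, and an interval $J$ satisfy*

$$|d_j(\vec z)-j/n|\le\frac1{30n}\qquad\text{for all }\vec z\in J_<,\ j=i-1,\dots,i+2.\tag{2.3}$$

*Then there is an estimator $d'$ with $R(F,d')\le R(F,d)$ for all $F\in\Theta$. The inequality is strict if $F$ is strictly increasing on $J$ and $R(F,d)<\infty$.*

Together they give the main result.

**THEOREM 3.** *Assume (1.4) and $n\ge5$. Suppose that $d$ satisfies (1.5) and*

$$\bar R(d)<\frac1n+\frac{\log(n/4)}{(60n)^2}.\tag{2.4}$$

*Then there is an estimator $d^*$ with $R(F,d^*)\le R(F,d)$ for all $F\in\Theta$. The inequality is strict whenever $F$ is strictly increasing on some interval and $R(F,d)<\infty$. In particular, for either parameter space $\Theta$ or $\Theta_0$, every monotone minimax estimator is inadmissible.*

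**PROOF.** Let $\delta=1/(30n)$ and fix an interval $I$. With $\vec u^\pm$ from Theorem 1, put

$$e_j=\max\{|u_j^--j/n|,\ |u_j^+-j/n|\}.$$

By (2.2) and (2.4),

$$\sum_{j=1}^{n-1}\Big(\frac1j+\frac1{n-j}\Big)e_j^2\le2\Big(\bar R(d)-\frac1n\Big)<\frac{\delta^2}2\log\frac n4.\tag{2.5}$$

We claim that $e_j<\delta$ for some four consecutive indices in $\{1,\dots,n-1\}$. Otherwise each block $\{4q-3,\dots,4q\}$, $1\le q\le\lfloor(n-1)/4\rfloor$, contains an index with $e_j\ge\delta$. Then

$$\sum_{j=1}^{n-1}\frac{e_j^2}j\ge\sum_{q=1}^{\lfloor(n-1)/4\rfloor}\frac{\delta^2}{4q}\ge\frac{\delta^2}4\log\frac n4.$$

Counting blocks from the other end gives the same bound for $\sum e_j^2/(n-j)$. This contradicts (2.5).

By the claim and Theorem 1(ii), condition (2.3) holds for some $i$ and some $J\subset I$. Let $d^I$ be the estimator given by Theorem 2. Enumerate the intervals with rational endpoints as $I_1,I_2,\dots$, and set $d^*=\sum_m2^{-m}d^{I_m}$. By convexity,

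$$R(F,d^*)\le\sum_m2^{-m}R(F,d^{I_m})\le R(F,d).$$

The last inequality is strict if $R(F,d)<\infty$ and $F$ is strictly increasing on some $I_m$. This covers the uniform distribution, so $d$ is inadmissible for both parameter spaces. Finally, a minimax estimator has $\bar R(d)\le1/n$ and therefore satisfies (2.4). □

For $\Theta_0$, the other two properties can be achieved once monotonicity is dropped.

**THEOREM 4.** *Under (1.4), for every $n$, some estimator is admissible and minimax for $\Theta_0$.*

**PROOF.** Identify $d$ with the function $d(\vec x,t)-t$. Its squared norm in $L^2(h(t)\,d\vec x\,dt)$ is its risk at the uniform distribution. For finite $c$, the set $\mathcal M_c=\{d\colon\bar R(d)\le c\}$ is bounded and convex in this Hilbert space. It is also closed: along an a.e. convergent subsequence, the pointwise upper limit is an estimator, and Fatou's lemma bounds its risks. So $\mathcal M_c$ is weakly compact.

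Intersecting over all $c$ above the minimax risk shows that the minimax estimators form a nonempty closed convex set. Take its unique element of least norm. Any estimator at least as good is minimax and has no larger norm. The two therefore agree a.e. and have the same risk on $\Theta_0$. □

**REMARK 2.1.** The proof of Theorem 1 uses (1.5) only for observations and $t$ in $I$. Hence, for $n\ge5$, an admissible minimax estimator violates (1.5) inside every interval.

## 3. Proofs of Theorems 1 and 2

The nested intervals in the first proof adapt a construction of Yu and Chow (1991, Theorem 1). It gives distributions under which $d_j$ is usually near its local supremum. We apply it to the infimum as well, and so control $d_j$ on all of $J_<$.

**PROOF OF THEOREM 1.** For an interval $K$, let $\overline d_j(K)$ and $\underline d_j(K)$ be the supremum and infimum of $d_j$ on $K_<$. Fix $\eta>0$. Choose $J\subset I$ so that $\sum_j[\overline d_j(J)-\underline d_j(J)]$ exceeds its infimum over subintervals of $I$ by less than $\eta$. Then, for every interval $K\subset J$ and every $j$,

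$$\overline d_j(K)>\overline d_j(J)-\eta,\qquad \underline d_j(K)<\underline d_j(J)+\eta.\tag{3.1}$$

We first show that each $K\subset J$ has a subinterval $K'$ such that, for every $j$ and every increasing $\vec z$,

$$d_j(\vec z)>\overline d_j(J)-\eta\quad\text{if }z_0,\dots,z_{j-1}\le\inf K\text{ and }z_j,\dots,z_n\in K'.\tag{3.2}$$

Start with $K$ and treat $j=0,\dots,n$ in turn. By (3.1), the current interval contains points $w_0<\dots<w_n$ with $d_j(\vec w)>\overline d_j(J)-\eta$. Replace the current interval by $(w_j,w_{j+1})$, where $w_{n+1}$ denotes its right endpoint. Let $K'$ be the final interval.

If $\vec z$ is as in (3.2) and $\vec w$ is the vector chosen at step $j$, then $z_j>w_j$ and $z_l<w_l$ for all $l\ne j$. Thus $d_j(\vec z)\ge d_j(\vec w)$, which proves (3.2).

Now put $K_0=J$. Recursively, let $I_m$ be the left half of $K_m$, and obtain $K_{m+1}$ by applying (3.2) to the right half. Suppose that $z_0<\dots<z_n$ lie in distinct members of $I_1,I_2,\dots$. If $z_j\in I_{m+1}$, then $z_j,\dots,z_n\in K_{m+1}$, while the earlier coordinates are at most $\sup I_m$. Hence

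$$\overline d_j(J)-\eta<d_j(\vec z)\le\overline d_j(J),\qquad j=0,\dots,n.\tag{3.3}$$

Let $F_N\in\Theta_0$ spread mass $1/N$ uniformly over each of $I_1,\dots,I_N$. Under $F_N$, (3.3) holds a.s. on the event that $U_j-U_{j-1}>1/N$ for $j=1,\dots,n$. The law of $\vec U$ does not depend on $N$. So (2.1) and monotone convergence give

$$\frac1{n+1}\sum_{j=0}^nE\Big[\big(|\overline d_j(J)-U_j|-\eta\big)_+^2\,h(U_j)\Big]\le\bar R(d).\tag{3.4}$$

The reflected estimator $1-d((1-x_1,\dots,1-x_n),1-t)$ is monotone. It has the same $\bar R$, since $h(u)=h(1-u)$. Applying the argument to it, with the second inequality in (3.1), gives (3.4) with $\underline d_j(J)$ in place of $\overline d_j(J)$.

Let $\eta\to0$ along a sequence for which all the numbers $\overline d_j(J)$ and $\underline d_j(J)$ converge. Call their limits $u_j^+$ and $u_j^-$. Then (ii) holds, and (i) follows from Fatou's lemma. □

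For Theorem 2 we use a cut point, following Brown (1988). Our correction must work whatever probability $F$ places to the left and right of $J$. Its coefficients are

$$(\psi_{i-1},\psi_i,\psi_{i+1},\psi_{i+2})=(1,-2,2,-1),\qquad\psi_j=0\text{ otherwise}.\tag{3.5}$$

**REMARK 3.1.** Given the number of points on each side of the cut, the spacing of the $U_j$ across the cut has mean equal to the sum of the means of its two neighbors. The EDF estimates all three spacings by $1/n$. The coefficients (3.5) exploit this discrepancy, and the next lemma shows that it survives the weight (1.4).

**LEMMA 1.** *Let $2\le i\le n-3$ and $0\le\alpha<v<\beta\le1$. Let $U_0<\dots<U_i$ be an ordered uniform sample from $(\alpha,v)$, and $U_{i+1}<\dots<U_n$ one from $(v,\beta)$. Under (1.4),*

$$\sum_j\psi_jE\big[(j/n-U_j)h(U_j)\big]\le-\frac{3}{4n}h(v),\tag{3.6}$$

$$Eh(U_j)\le3h(v),\qquad j=i-1,\dots,i+2.\tag{3.7}$$

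**PROOF.** Let $W_1<\dots<W_m$ be an ordered uniform sample from $(c,c')$, where $c>0$, and put $W_{m+1}=c'$. Given $W_{l+1}=w$, the density of $W_l$ is $l(u-c)^{l-1}/(w-c)^l$ on $(c,w)$. Also,

$$\frac{d}{du}\frac{(u-c)^l}{u}=(u-c)^{l-1}\Big(\frac{l-1}u+\frac c{u^2}\Big).$$

Integration gives

$$l\,EW_{l+1}^{-1}=(l-1)EW_l^{-1}+E\big[cW_l^{-2}\big],\qquad1\le l\le m.\tag{3.8}$$

For $l\ge2$ this also holds when $c=0$.

Put $\mu_j=jEU_j^{-1}$ for $j\ge1$. Applying (3.8) to the left sample, with $l=i$ and $l=i+1$, gives

$$\mu_i-\mu_{i-1}=E\big[\alpha U_{i-1}^{-2}\big]\ \ge\ E\big[\alpha U_i^{-2}\big]=\frac{i+1}v-\mu_i\ \ge\ 0.$$

Therefore

$$2\mu_i-\mu_{i-1}\ge\frac{i+1}v,\qquad EU_{i-1}^{-1}\le\frac{i+1}{(i-1)v}\le\frac3v.\tag{3.9}$$

For the right sample, (3.8) with $l=1$ gives $EU_{i+2}^{-1}=vEU_{i+1}^{-2}$. Writing $\xi=v/U_{i+1}$ and minimizing a quadratic, we get

$$v(\mu_{i+2}-2\mu_{i+1})=E\big[(i+2)\xi^2-2(i+1)\xi\big]\ge-\frac{(i+1)^2}{i+2}.$$

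Together with (3.9), this yields

$$-\sum_j\psi_j\mu_j\ge\frac{i+1}{(i+2)v}\ge\frac3{4v}.\tag{3.10}$$

Now replace $U_j$ by $1-U_{n-j}$ and $i$ by $n-1-i$. Then (3.10) and (3.9) give

$$\sum_j\psi_jE\frac{n-j}{1-U_j}\ge\frac3{4(1-v)},\qquad E\frac1{1-U_{i+2}}\le\frac3{1-v}.\tag{3.11}$$

Since

$$n\Big(\frac jn-u\Big)h(u)=\frac ju-\frac{n-j}{1-u},\qquad h(u)=\frac1u+\frac1{1-u},$$

both assertions follow from (3.9)–(3.11) and the ordering of the $U_j$. □

**PROOF OF THEOREM 2.** Put $\delta=1/(30n)$ and $\varepsilon=1/(200n)$. Fix $s\in J$, let

$$B=\{\vec z\in J_<\colon z_i\le s<z_{i+1}\},$$

and define

$$d_j'(\vec z)=d_j(\vec z)+\varepsilon\psi_j1(\vec z\in B).\tag{3.12}$$

We check that this defines an estimator. The estimate changes only when the observations $y_1<\dots<y_n$ are distinct, all lie in $J$, and satisfy one of the following conditions.

(a) Exactly $i$ of them are at most $s$. The correction is $\varepsilon$ on $(y_{i-1},y_i)$ and $-2\varepsilon$ on $(y_i,s]$.

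(b) Exactly $i+1$ of them are at most $s$. The correction is $2\varepsilon$ on $(s,y_{i+2})$ and $-\varepsilon$ on $(y_{i+2},y_{i+3})$.

The correction has a single downward jump, of size at most $3\varepsilon$. It occurs at $y_i$ in case (a) and at $y_{i+2}$ in case (b). By (2.3), $d$ jumps upward there by at least $1/n-2\delta>3\varepsilon$. So $d'$ is nondecreasing in $t$ if we define it at the observations by right limits, which does not affect the risk. The altered values are within $\delta+2\varepsilon$ of numbers $j/n$ with $1\le j\le n-1$, so they lie in $[0,1]$.

Let $F\in\Theta$, and put $\alpha=F(\inf J)$, $v=F(s)$ and $\beta=F(\sup J)$. Unless $\alpha<v<\beta$, the event $\vec Z\in B$ is null and the risks are equal. If $\alpha<v<\beta$, the event has positive probability, and the conditional law of $\vec U$ is that of Lemma 1. Write $E_B$ for the conditional expectation.

The terms of (2.1) that change are finite, by (3.7). Their total change is $P(\vec Z\in B)/(n+1)$ times

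$$\sum_jE_B\Big[\big(2\varepsilon\psi_j(d_j(\vec Z)-U_j)+\varepsilon^2\psi_j^2\big)h(U_j)\Big].\tag{3.13}$$

We have $\sum|\psi_j|=6$ and $\sum\psi_j^2=10$. By (2.3) and Lemma 1, (3.13) is at most

$$\varepsilon h(v)\Big(-\frac3{2n}+36\delta+30\varepsilon\Big)=-\frac{3\varepsilon h(v)}{20n}<0.$$

If $F$ is strictly increasing on $J$, then $\alpha<v<\beta$. This proves the theorem. □

## 4. Inadmissibility result for the unweighted loss

For $h=1$, the best invariant estimator has coefficients $c_j=(j+1)/(n+2)$, and

$$\rho(\vec u)=\frac1{6(n+2)}+\frac1{n+1}\sum_{j=0}^n(u_j-c_j)^2.\tag{4.1}$$

The indices $0$ and $n$ can now be altered at finite cost, so two fewer observations are needed.

**THEOREM 5.** *Let $h=1$ and $n\ge3$. Suppose that $d$ satisfies (1.5) and*

$$\bar R(d)<\frac1{6(n+2)}+\frac1{[45(n+2)]^2}.$$

*Then the conclusions of Theorem 3 hold.*

**PROOF.** Put $\delta=\varepsilon=1/[12(n+2)]$. Given an interval $I$, define $e_j$ as in the proof of Theorem 3, with $c_j$ in place of $j/n$. By Theorem 1 and (4.1),

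$$\sum_{j=0}^ne_j^2<\frac{n+1}7\,\delta^2\le\Big\lfloor\frac{n+1}4\Big\rfloor\delta^2.$$

So $e_j<\delta$ for four consecutive indices $i-1,\dots,i+2$, where $1\le i\le n-2$. For some $J\subset I$, these indices satisfy $|d_j-c_j|\le\delta$ on $J_<$.

Define $d'$ by (3.12). It is an estimator by the same check as before, with $y_0$ and $y_{n+1}$ read as the endpoints of $J$. Indeed, $1/(n+2)-2\delta>3\varepsilon$ and $\delta+2\varepsilon<1/(n+2)$.

The spacings of a uniform sample have equal means. Hence, when $B$ has positive probability,

$$E_B(v-U_i)=E_B(U_i-U_{i-1}),\qquad E_B(U_{i+1}-v)=E_B(U_{i+2}-U_{i+1}).$$

Thus $\sum_j\psi_jE_BU_j=0$, whereas $\sum_j\psi_jc_j=-1/(n+2)$. So (3.13) is at most

$$\varepsilon\Big(-\frac2{n+2}+12\delta+10\varepsilon\Big)<0.$$

Average over rational intervals as in the proof of Theorem 3. □

## 5. Admissibility result in two or more dimensions

Let $k\ge2$. Read (1.1)–(1.5) with the sample space $(0,1)$ replaced by $\mathcal X=(0,1)^k$, ordered coordinatewise. The EDF $\hat F(t)=n^{-1}\#\{l\colon X_l\le t\}$ is again monotone. A continuous $F$ gives no mass to any hyperplane on which one coordinate is constant.

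Write $\ell(u,a)=(u-a)^2h(u)$. For $u\in\{0,1\}$, this means $0$ if $a=u$ and $\infty$ otherwise. Then $\ell$ is lower semicontinuous on $[0,1]^2$. If $\zeta$ is binomial$(n,u)$, then

$$E\,\ell(u,\zeta/n)=1/n,\qquad0<u<1,\tag{5.1}$$

and the expectation is zero for $u\in\{0,1\}$. Hence $R(F,\hat F)\le1/n$.

**THEOREM 6.** *Assume (1.4), $k\ge2$ and $n\ge1$. If $R(F,d)\le1/n$ for all $F\in\Theta$, then $d=\hat F$ a.e. $(dF)^{n+1}$ for every $F\in\Theta$. Consequently $\hat F$ is admissible and, up to such null sets, is the only minimax estimator. The same holds with $\Theta_0$ in place of $\Theta$.*

The extra dimension is used to spread mass over mutually incomparable cubes, so that it acts like an atom. Below these cubes we place a distribution on which $d$ is nearly invariant, as in Theorem 4 of Yu and Chow (1991).

We obtain that distribution from the theorem of Ramsey (1930): if the $q$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $q$-element subsets of one color. Moran, Snir and Manber (1985) used Ramsey's theorem in a similar way for decision trees. The last step is a stepwise Bayes argument [Hsuan (1979)], of the kind used for discrete distributions by Cohen and Kuo (1985) and Brown (1988).

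**PROOF OF THEOREM 6.** Fix a probability measure $P$ with continuous distribution function. Let $\lambda$ be Lebesgue measure on $\mathcal X$, and regard $\Delta=|d-\hat F|$ as a function of $(x_1,\dots,x_n,t)$. We prove by induction on $r=0,\dots,n$ that

$$\Delta=0\quad\text{a.e. }P^r\times\lambda^{n-r}\times\lambda.\tag{5.2}$$

The function $\hat F$ is constant near any $t$ that shares no coordinate with an observation, and $d$ is nondecreasing in $t$. So equality for $\lambda$-almost every $t$ gives equality at every such $t$. Therefore (5.2) implies

$$\Delta=0\quad\text{a.e. }P^r\times\lambda^{n-r}\times P.\tag{5.3}$$

The case $r=n$ gives the assertion for $\Theta$. The case $r=0$ will use only absolutely continuous distributions, and gives the assertion for $\Theta_0$.

Suppose that $r$ is the least index for which (5.2) fails.

**(A) Choice of measures.** Almost surely, no two of the $n+1$ points in (5.2) share a coordinate. By a countable covering, there are open boxes $C_i,D_i$, $1\le i\le n+1$, such that $\overline C_i\subset D_i$, $\overline D_i\subset\mathcal X$, the $D_i$ have disjoint projections on every axis, and

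$$\int_{C_1\times\dots\times C_{n+1}}\Delta\,d(P^r\times\lambda^{n+1-r})>0.$$

Choose a box $D_0$ lying below all the other $D_i$ in every coordinate. Write $i\prec i'$ if $D_i$ lies below $D_{i'}$ in every coordinate. For $i\ne i'$, $x\in D_i$ and $t\in D_{i'}$, we have $x\le t$ exactly when $i\prec i'$.

For $1\le i\le r$, let $P_i=P(\,\cdot\mid C_i)$. Also choose a box $C_i'\subset D_i$ lying above $C_i$ in the first coordinate and below it in the second.

For each $N$, fix a union $G_N$ of $N$ congruent cubes such that points in different cubes are incomparable. We take $Q_i$, $1\le i\le n+1$, to be uniform on a translated and rescaled copy of $G_N$, as follows.

For $i\le r$, use any copy in $C_i'$. For the other indices, choose a Lebesgue point $(z_{r+1},\dots,z_{n+1})\in C_{r+1}\times\dots\times C_{n+1}$ at which the function $\int\Delta\,dP_1\cdots dP_r$ has a positive value $2c$. Use the copies $z_i+\eta G_N$, with $\eta=\eta(N)$ so small that they lie in $C_i$ and

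$$\int\Delta\,dP_1\cdots dP_r\,dQ_{r+1}\cdots dQ_{n+1}\ge c.\tag{5.4}$$

Finally, fix cubes $H_1,H_2,\dots$ in $D_0$, each lying below the next in every coordinate.

**(B) Reduction to finitely many laws.** Consider points $X_1,\dots,X_n$ and $X_{n+1}=T$. A *pattern* $\omega$ assigns them labels $b_1,\dots,b_{n+1}\in\{0,\dots,n+1\}$ and linearly orders those with label $0$. A *marking* $\kappa$ is a subset of $\{l\le n\colon1\le b_l\le r\}$. Let $j(\omega)$ count the $l\le n$ such that either $b_l\prec b_{n+1}$, or $b_l=b_{n+1}=0$ and $l$ precedes $n+1$.

Given $(\omega,\kappa)$, select as many cubes $H_m$ as there are labels $0$, and draw the points independently. Those with label $0$ are uniform on the selected cubes, one in each, in the prescribed order. Any other point $X_l$ has law $P_{b_l}$ if $l\in\kappa$, and $Q_{b_l}$ otherwise. This determines a law for $d(\vec X,T)$. Also, $\hat F(T)=j(\omega)/n$ except with probability at most $n/N$.

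The laws on $[0,1]$ form a compact metric space under weak convergence. Partition it into finitely many sets of diameter less than $1/N$, and apply Ramsey's theorem once for each pair $(\omega,\kappa)$. We obtain infinitely many cubes such that, for each pair, all selections from them give laws in a single part. Retain $N$ of these cubes, and let $Q_0$ be the average of their uniform distributions.

Along a subsequence of $N$, the laws for each pair converge to a limit $\nu_{\omega,\kappa}$, uniformly over selections of retained cubes. Call the pair *bad* if this limit is not the point mass at $j(\omega)/n$. By the minimality of $r$, no pair with $|\kappa|<r$ is bad. By (5.4), the pair with $b_l=l$ for all $l$ and $\kappa=\{1,\dots,r\}$ is bad.

**(C) The limiting risk inequality.** Fix a probability vector $p=(p_0,\dots,p_{n+1})$ with $p_0>0$, and let $0<\varepsilon<1/2$. Let $F$ be the distribution function of

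$$p_0Q_0+\sum_{i=1}^rp_i\big[(1-\varepsilon)Q_i+\varepsilon P_i\big]+\sum_{i=r+1}^{n+1}p_iQ_i.$$

It is continuous, and it is absolutely continuous if $r=0$.

Generate $n+1$ independent points from $F$ as follows. Point $l$ receives a label $b_l$ with law $p$ and an independent uniform variable $V_l$. If $1\le b_l\le r$, it is marked with probability $\varepsilon$. A marked point is drawn from $P_{b_l}$, and an unmarked point with $b_l\ge1$ from $Q_{b_l}$. A point with label $0$ is drawn uniformly from the $\lceil NV_l\rceil$th retained cube.

The labels, together with the order of those $V_l$ with $b_l=0$, give a random pattern $\omega$. The marked observations give $\kappa$. Put

$$U=p_0V_{n+1}\ \text{ if }b_{n+1}=0,\qquad U=\sum_{i\prec b_{n+1}}p_i\ \text{ otherwise}.$$

Then $0<U<1$ a.s. Given $b_{n+1}$, $V_{n+1}$ and the mark of $T$, the count $j(\omega)$ is binomial$(n,U)$.

If $T$ is unmarked, then $|F(T)-U|\le1/N$. For almost every value of the labels, marks and $V_l$, the points with label $0$ occupy distinct cubes for all large $N$. The conditional law of $d$ then tends to $\nu_{\omega,\kappa}$. Lower semicontinuity and Fatou's lemma give, along the subsequence,

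$$\liminf_N E\big[\ell(F(T),d);\,T\text{ unmarked}\big]\ge E\Big[\int\ell(U,a)\,\nu_{\omega,\kappa}(da);\,T\text{ unmarked}\Big].\tag{5.5}$$

If $T$ is marked and has label $i$, then $p_0\le F(T)\le1-p_i/2$. The loss is therefore bounded by a constant depending only on $p$. By (5.3) for smaller indices, $d=\hat F$ a.s. unless at least $r$ observations are also marked. The probability that $T$ and at least $r$ observations are marked is at most $2^n\varepsilon^{r+1}$. By (5.1),

$$E\big[\ell(F(T),d);\,T\text{ marked}\big]\ge\frac1n\Pr(T\text{ marked})-C\varepsilon^{r+1},\tag{5.6}$$

where $C$ depends only on $n$ and $p$.

Define, for $0<u<1$,

$$g_{\omega,\kappa}(u)=\int\ell(u,a)\,\nu_{\omega,\kappa}(da)-\ell\big(u,j(\omega)/n\big).$$

Combining $R(F,d)\le1/n$ with (5.1), (5.5) and (5.6), we get

$$E\big[g_{\omega,\kappa}(U);\,T\text{ unmarked}\big]\le C\varepsilon^{r+1}.$$

Given the labels and the $V_l$, the probability that $T$ is unmarked and the marking is $\kappa$ equals $\varepsilon^{|\kappa|}(1+O(\varepsilon))$. Terms with $|\kappa|<r$ vanish. For every pair, the negative part of $1(\omega)g_{\omega,\kappa}(U)$ has expectation at most $1/n$, where $1(\omega)$ indicates that the pattern is $\omega$. Dividing by $\varepsilon^r$ and letting $\varepsilon\to0$ yields

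$$\sum_{(\omega,\kappa)\text{ bad},\ |\kappa|=r}E_p\big[1(\omega)g_{\omega,\kappa}(U)\big]\le0.\tag{5.7}$$

This holds for every $p$ with $p_0>0$, and the functions $g_{\omega,\kappa}$ do not depend on $p$.

**(D) The Bayes step.** Among the pairs in (5.7), choose one whose set $S$ of nonzero labels is minimal under inclusion. Restrict $p$ to the open simplex on $\{0\}\cup S$. Then only patterns whose nonzero labels form exactly $S$ contribute. We integrate (5.7) against

$$\pi(dp)=\prod_{i\in S}p_i^{-1}\,dp,$$

or simply take $p_0=1$ if $S$ is empty.

Fix such a pattern, write $j=j(\omega)$, and let $n_i$ be the number of points, including $T$, with label $i$. The probability of $\omega$ is proportional to $\prod_ip_i^{n_i}$. Its product with $\pi$ is a finite positive multiple of the Dirichlet law with parameters $n_0+1$ and $n_i$, $i\in S$. These parameters sum to $n+2$.

If $b_{n+1}\ne0$, then $U$ is a sum of coordinates whose parameters total $j+1$. So $U$ is Beta$(j+1,n-j+1)$.

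If $b_{n+1}=0$, then $V_{n+1}$ and $p_0$ are independent given $\omega$. Their laws are Beta$(j+1,n_0-j)$ and Beta$(n_0+1,n+1-n_0)$, with $p_0=1$ when $S$ is empty. Their product $U$ is again Beta$(j+1,n-j+1)$.

Each contributing term of (5.7) therefore integrates to a positive multiple of

$$\int_0^1g_{\omega,\kappa}(u)\,u^j(1-u)^{n-j}\,du.\tag{5.8}$$

The function $a\mapsto\int_0^1\ell(u,a)u^j(1-u)^{n-j}\,du$ has a finite minimum, attained only at $a=j/n$. Finiteness justifies the termwise integration. Uniqueness shows that (5.8) lies in $(0,\infty]$ for every bad pair. At least one bad pair contributes, which contradicts (5.7). Hence (5.2) holds for all $r$. □
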